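\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Tree structure of fusion penalty paths by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A fusion penalty produces a hierarchy of clusters only if groups that
  have merged stay together as the penalty grows. Chiquet, Gutierrez and
  Rigaill stated that this holds for uniform weights and every
  $\ell_q$-norm. This paper gives a short primal proof: averaging a later
  solution over the clusters of an earlier one cannot increase the
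  criterion, so it leaves that solution unchanged. No multipliers or
  auxiliary problem are needed. The proof covers $1\le q<\infty$ in every
  dimension and $q=\infty$ in dimension at most two. In the remaining
  cases the original statement is false, as we show with four groups in
  $\R^3$. Combined with a projection onto the cone of monotone vectors,
  the same argument proves their second no-split theorem, on
  distance-decreasing weights.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the same features are measured under many conditions, a tree is a
convenient summary of the data, since it displays groups of similar
conditions at all resolutions. Convex clustering builds such a summary
by optimization. Each condition receives a vector of parameters, a
penalty draws these vectors together, and conditions whose vectors
coincide form a cluster. Varying the strength of the penalty gives a
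family of partitions.

These partitions need not be nested, because a cluster may break up
under a stronger penalty. The main structural result of \citet{CGR},
their Theorem~1, rules out such splits for uniform weights and
$\ell_q$-norms. Its Euclidean case settled a conjecture of
\citet{Hocking}. Their Theorem~2 reaches the same conclusion for a single
feature and weights that decrease with distance. Our purpose is to derive
both theorems from one elementary comparison of two points of the path.
Their algorithms and asymptotic results are not discussed.

Section~\ref{sec:model} fixes the notation and reviews the known proofs.
Section~\ref{sec:optimality} establishes the comparison. We apply it to
uniform weights in Section~\ref{sec:uniform}, where the exception for the
$\ell_\infty$-norm also appears, and to distance-decreasing weights in
Section~\ref{sec:weights}. The proofs are completed in
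Appendix~\ref{sec:proofs}.

\section{The penalized problem and its path}
\label{sec:model}

Consider $K$ groups with sizes $n_k>0$ and empirical means
$y_k\in\R^p$. We equip $(\R^p)^K$ with the inner product
$\ip{x}{z}=\sum_k n_k\,x_k\cdot z_k$ and its norm $\|\cdot\|$. Given a
norm $\Omega$ on $\R^p$ and symmetric weights $w_{k\ell}\ge0$, let
$\beta(\lambda)$ be the minimizer of
\begin{equation}
  \label{eq:criterion}
  F_\lambda(x)=\tfrac12\|y-x\|^2+\lambda J(x),
  \qquad
  J(x)=\sum_{k<\ell}w_{k\ell}\,\Omega(x_k-x_\ell).
\end{equation}
It exists and is unique by strong convexity. The quadratic term differs
by a constant from half the residual sum of squares of the individual
observations, and summing over ordered pairs would only double $\lambda$.
Thus \eqref{eq:criterion} is the problem studied by \citet{CGR}.

A \emph{cluster} of $x\in(\R^p)^K$ is a maximal set of indices on which
$x$ is constant. The path \emph{has no split} if
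\[
  \beta_k(\lambda)=\beta_\ell(\lambda)
  \quad\Longrightarrow\quad
  \beta_k(\mu)=\beta_\ell(\mu)
  \qquad\text{whenever } 0<\lambda<\mu .
\]

\paragraph*{Links to earlier proofs.}
For unit weights, the $\ell_1$ case is due to \citet{Hocking}.
\citet[Proposition~4]{Bach} extended it to a class of submodular
penalties on scalar parameters. His hypothesis compares a subset of a
cluster with its proportional share of the cluster, and is a scalar
relative of the averaging inequality used below.

For other norms, the proofs known to us all follow \citet{CGR}. One
introduces a vector multiplier for each pair of indices and eliminates
from the Karush--Kuhn--Tucker (KKT) equations those that link a cluster
to the outside. One then rescales the internal multipliers, solves a
reduced problem in which the cluster is collapsed, and assembles the two
sets of multipliers into a solution of the full KKT system.
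\citet{JVZ} give a careful version for the Euclidean norm, and
\citet{DM} extend it from finite data sets to measures. The directional
derivative that we use was computed in the Euclidean case by
\citet[Section~3.1]{NM}, who used it to study the shape of the clusters
at a fixed $\lambda$.

For distance-decreasing weights, the idea of first showing that the order
of the means is preserved belongs to \citet{CGR}. They argue on the dual
path of the generalized Lasso, using a pseudo-inverse to compute its
slope at the first violation of the order. The link between pairwise
$\ell_1$ penalties and isotonic regression is known for unit weights
\citep[see, \textit{e.g.},][]{Lin}, where order preservation follows from
the symmetry of the penalty. That symmetry is lost for
distance-decreasing weights.

\paragraph*{Contributions.}
\begin{itemize}
\item We prove the no-split theorem for uniform weights by testing
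  optimality against one competitor and along one direction. The only
  other tool is Jensen's inequality. We need no KKT system, no reduced
  problem and no continuity of the path, and unequal group sizes require
  no additional work.
\item We determine the exact range of that theorem: it holds for the
  $\ell_q$-norm on $\R^p$ if and only if $q<\infty$ or $p\le2$.
\item We prove the theorem on distance-decreasing weights in full. A
  single projection replaces the analysis of the dual path.
\end{itemize}

\section{Optimality at two levels of penalty}
\label{sec:optimality}

Fix $0<\lambda<\mu$. For the rest of the paper we write
\[
  a=\beta(\lambda),\qquad b=\beta(\mu),\qquad v=b-\bar b,
\]
where $\bar b$ is the average of $b$ over the clusters of $a$. That is,
for $k$ in a cluster $C$ of $a$,
\[
  \bar b_k=\frac1{n_C}\sum_{\ell\in C}n_\ell\,b_\ell,
  \qquad n_C=\sum_{\ell\in C}n_\ell .
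\]
Absence of splits means that $v=0$ for all such $\lambda$ and $\mu$. By
construction,
\begin{equation}
  \label{eq:centered}
  \sum_{k\in C}n_k v_k=0\qquad\text{for every cluster $C$ of $a$.}
\end{equation}
Let $J'(a;v)$ denote the right derivative at $t=0$ of the convex function
$t\mapsto J(a+tv)$. The following lemma holds for any norm and any
weights.

\begin{lemma}
  \label{lem:compare}
  We have
  \begin{equation}
    \label{eq:compare}
    \tfrac12\|v\|^2+\mu\bigl(J(b)-J(\bar b)\bigr)
    \;\le\;\ip{y}{v}\;\le\;\lambda\,J'(a;v).
  \end{equation}
\end{lemma}

\begin{proof}
  By \eqref{eq:centered}, $v$ is orthogonal to $a$ and to $\bar b$. Hence
  $\|y-b\|^2=\|y-\bar b\|^2-2\ip{y}{v}+\|v\|^2$, and the first inequality
  is $F_\mu(b)\le F_\mu(\bar b)$. The right derivative of
  $t\mapsto F_\lambda(a+tv)$ at $0$ is $-\ip{y}{v}+\lambda J'(a;v)$. It is
  nonnegative because $a$ minimizes $F_\lambda$, which gives the second
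  inequality.
\end{proof}

\section{Uniform weights and tree structure}
\label{sec:uniform}

We begin with the weights $w_{k\ell}=n_kn_\ell$, which give the same
importance to all pairs of individual observations.

\begin{theorem}
  \label{thm:uniform}
  Let $w_{k\ell}=n_kn_\ell$. The path of \eqref{eq:criterion} has no
  split in each of the following cases:
  \begin{enumerate}
  \item[$i)$] $\Omega$ is differentiable away from the origin, as is the
    $\ell_q$-norm for $1<q<\infty$;
  \item[$ii)$] $\Omega$ is the $\ell_1$-norm;
  \item[$iii)$] $\Omega$ is the $\ell_\infty$-norm and $p\le2$.
  \end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. It rests on the fact that the
differences $v_k-v_\ell$ between two clusters have mean zero. Adding them
to a fixed nonzero vector does not change its average norm to first
order, and by convexity cannot lower it. Only the pairs inside clusters
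then remain in \eqref{eq:compare}, and they force $v=0$ because
$\mu>\lambda$.

Theorem~1 of \citet{CGR} also includes $q=\infty$ with $p\ge3$. We do not
prove that case, because it is false.

\begin{proposition}
  \label{prop:linf}
  Let $\Omega$ be the $\ell_\infty$-norm on $\R^3$, let
  $w_{k\ell}=n_kn_\ell$ with $(n_1,n_2,n_3,n_4)=(1,1,1,15)$, and let
  \[
    y_1=(200,100,0),\quad y_2=(190,110,0),\quad
    y_3=(0,0,170),\quad y_4=(0,50,0).
  \]
  Then $\beta_1(\lambda)=\beta_2(\lambda)$ for $6\le\lambda\le20/3$, but
  $\beta_1(8)\ne\beta_2(8)$. Splits occur for the $\ell_\infty$-norm in
  every dimension $p\ge3$, even when all $n_k$ equal $1$.
\end{proposition}

Appendix~\ref{app:linf} gives the solutions explicitly.

\begin{remark}[On the role of differentiability]
  The argument of \citet{CGR} treats $\Omega$ as differentiable at the
  difference of two distinct clusters, so that all members of a cluster
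  feel the same pull from outside. At a kink of the norm they may be
  pulled differently. In Proposition~\ref{prop:linf}, this is how the
  third group holds the first two together for a while. The
  $\ell_1$-norm has kinks too, but separability reduces it to dimension
  one, where the only kink is the origin.
\end{remark}

\section{Distance-decreasing weights and order preservation}
\label{sec:weights}

We now take $p=1$ and $\Omega=|\cdot|$, and let the weights depend on the
data.

\begin{theorem}
  \label{thm:decreasing}
  Let $w_{k\ell}=n_kn_\ell\,f(|y_k-y_\ell|)$, where
  $f:[0,\infty)\to[0,\infty)$ is nonincreasing. Then the path of
  \eqref{eq:criterion} has no split.
\end{theorem}

This contains Theorem~2 of \citet{CGR}, in which $f$ is positive and
decreasing. The proof, given in Appendix~\ref{app:decreasing}, has two
steps:
\begin{enumerate}
\item projecting onto the cone of vectors ordered like $y$ does not
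  increase the criterion, so the path lies in this cone;
\item on this cone $J$ is linear, so the two variations of $J$ in
  \eqref{eq:compare} are equal.
\end{enumerate}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Theorem~\ref{thm:uniform}: no split with uniform weights}
\label{app:uniform}

Consider case $i)$. Write $J=I+E$, where $I$ collects the pairs inside a
cluster of $a$ and $E$ the other pairs. Then $I(\bar b)=0$, and
$I(a+tv)=t\,I(b)$ for $t\ge0$.

Let $C$ and $D$ be distinct clusters of $a$. On $C\times D$, the
differences $a_k-a_\ell$ and $\bar b_k-\bar b_\ell$ take constant values
$c\neq0$ and $d$. By \eqref{eq:centered}, the differences $v_k-v_\ell$
have mean zero for the weights $n_kn_\ell$. Therefore, with all sums
taken over $(k,\ell)\in C\times D$,
\begin{gather*}
  \frac{\mathrm d}{\mathrm dt}\Big|_{t=0}
  \sum n_kn_\ell\,\Omega\bigl(c+t(v_k-v_\ell)\bigr)
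  =\nabla\Omega(c)\cdot\sum n_kn_\ell\,(v_k-v_\ell)=0,\\
  \sum n_kn_\ell\,\Omega(d+v_k-v_\ell)\ge\sum n_kn_\ell\,\Omega(d),
\end{gather*}
the second line being Jensen's inequality. Summing over the pairs of
clusters gives $E'(a;v)=0$ and $E(b)\ge E(\bar b)$. Hence
$J'(a;v)=I(b)\le J(b)-J(\bar b)$, and Lemma~\ref{lem:compare} yields
\[
  \tfrac12\|v\|^2\le(\lambda-\mu)\,I(b)\le0 .
\]
So $v=0$, which proves $i)$.

In case $ii)$, the criterion is a sum of $p$ independent univariate
criteria with $\Omega=|\cdot|$. By $i)$, two groups that agree in a
coordinate at $\lambda$ still agree in it at $\mu$. In case $iii)$, only
$p=2$ is new. The identity $\max(|s|,|t|)=\frac12(|s+t|+|s-t|)$ reduces
it to $ii)$, by an orthogonal change of coordinates and a rescaling of
$\lambda$. \qed

\subsection{Proposition~\ref{prop:linf}: a split with the
  $\ell_\infty$-norm}
\label{app:linf}

Suppose that a vector $\beta$ and vectors $h_{k\ell}=-h_{\ell k}\in\R^p$
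satisfy
\begin{equation}
  \label{eq:certificate}
  y_k-\beta_k=\sum_{\ell\ne k}n_\ell\,h_{k\ell},\qquad
  \|h_{k\ell}\|_1\le\lambda,\qquad
  h_{k\ell}\cdot(\beta_k-\beta_\ell)=\lambda\|\beta_k-\beta_\ell\|_\infty .
\end{equation}
Then
$\ip{y-\beta}{x}=\sum_{k<\ell}n_kn_\ell\,h_{k\ell}\cdot(x_k-x_\ell)
\le\lambda J(x)$ for all $x$, with equality at $x=\beta$. Expanding the
square gives $F_\lambda(x)\ge F_\lambda(\beta)+\frac12\|x-\beta\|^2$, so
$\beta=\beta(\lambda)$.

The table below gives solutions of \eqref{eq:certificate}. Its second
block is computed from the first by the first equation in
\eqref{eq:certificate}. The other two conditions are read from the first
and third blocks.
\[
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|c|c}
  & \lambda=6+t,\quad 0\le t\le 2/3 & \lambda=8\\ \hline
  h_{12} & (2+2t,\,-2-2t,\,0) & (4,-4,0)\\
  h_{13} & (6-4t,\,5t,\,0) & (0,8,0)\\
  h_{23} & (0,\,6+t,\,0) & (0,8,0)\\
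  h_{14}=h_{24} & (6+t,\,0,\,0) & (8,0,0)\\
  h_{34} & (0,\,0,\,6+t) & (0,0,8)\\ \hline
  \beta_1 & (102-13t,\,102-3t,\,0) & (76,96,0)\\
  \beta_2 & (102-13t,\,102-3t,\,0) & (74,98,0)\\
  \beta_3 & (6-4t,\,6+6t,\,80-15t) & (0,16,50)\\
  \beta_4 & (12+2t,\,50,\,6+t) & (16,50,8)\\ \hline
  \beta_1-\beta_2 & (0,\,0,\,0) & (2,-2,0)\\
  \beta_1-\beta_3 & (96-9t,\,96-9t,\,-80+15t) & (76,80,-50)\\
  \beta_2-\beta_3 & (96-9t,\,96-9t,\,-80+15t) & (74,82,-50)\\
  \beta_1-\beta_4 & (90-15t,\,52-3t,\,-6-t) & (60,46,-8)\\
  \beta_2-\beta_4 & (90-15t,\,52-3t,\,-6-t) & (58,48,-8)\\
  \beta_3-\beta_4 & (-6-6t,\,-44+6t,\,74-16t) & (-16,-34,42)
\end{array}
\]
The row $\beta_1-\beta_2$ shows the split. For $p>3$, append zero
coordinates to all vectors. To obtain unit sizes, replace the fourth
group by $15$ identical groups of size one, with $h_{k\ell}=0$ between
them. Both changes preserve \eqref{eq:certificate}. \qed

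\subsection{Theorem~\ref{thm:decreasing}: no split with
  distance-decreasing weights}
\label{app:decreasing}

Number the groups so that $y_1\le\dots\le y_K$, and let
$\M=\{x\in\R^K:x_1\le\dots\le x_K\}$. The clusters of a vector $z\in\M$
are intervals, and $z$ increases strictly from each one to the next.
Consequently,
\begin{equation}
  \label{eq:tangent}
  \text{if $u$ is nondecreasing on each cluster of $z$, then
  $z+tu\in\M$ for small $t>0$.}
\end{equation}

\subsubsection{The path stays in the monotone cone}

\begin{lemma}
  \label{lem:order}
  For every $\lambda>0$, $\beta(\lambda)\in\M$.
\end{lemma}

\begin{proof}
  Let $x=\beta(\lambda)$, and let $z$ be the point of $\M$ closest to $x$
  for $\|\cdot\|$. With the convention $\sign(0)=0$, set
  \[
    g_k=\sum_{\ell}n_\ell\,f(|y_k-y_\ell|)\,\sign(z_k-z_\ell),
    \qquad u=y-z-\lambda g .
  \]
  Then
  $\ip{g}{x}=\sum_{k<\ell}w_{k\ell}\sign(z_k-z_\ell)(x_k-x_\ell)\le J(x)$,
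  and likewise $\ip{g}{z}=J(z)$. Expanding the square, we get
  \begin{equation}
    \label{eq:projection}
    0\ge F_\lambda(x)-F_\lambda(z)\ge\tfrac12\|x-z\|^2-\ip{u}{x-z}.
  \end{equation}

  Let $k$ run through a cluster $C$ of $z$. The $\ell$th term of $g_k$ is
  $n_\ell f(y_k-y_\ell)$ if $\ell$ precedes $C$, zero if $\ell\in C$, and
  $-n_\ell f(y_\ell-y_k)$ if $\ell$ follows $C$. Each of these is
  nonincreasing in $k$, so $u$ is nondecreasing on $C$. By
  \eqref{eq:tangent}, $z+tu\in\M$ for small $t>0$. These points are no
  closer to $x$ than $z$ is, so $\ip{u}{x-z}\le0$. Now
  \eqref{eq:projection} gives $x=z$.
\end{proof}

\subsubsection{Averaging in the cone}

By Lemma~\ref{lem:order}, $a$ and $b$ lie in $\M$. So does $\bar b$,
since it averages $b$ over consecutive intervals. On each cluster of $a$
the vector $v=b-\bar b$ is nondecreasing, so $a+tv\in\M$ for small $t>0$
by \eqref{eq:tangent}. On $\M$, the penalty $J$ agrees with the linear
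form $L(x)=\sum_{k<\ell}w_{k\ell}(x_\ell-x_k)$. Lemma~\ref{lem:compare}
therefore reads
\[
  \tfrac12\|v\|^2+\mu L(v)\le\ip{y}{v}\le\lambda L(v).
\]
By \eqref{eq:centered}, summing over the clusters $C$ of $a$,
\[
  \ip{y}{v}=\sum_C\frac1{n_C}\sum_{\substack{k,\ell\in C\\ k<\ell}}
  n_kn_\ell\,(y_\ell-y_k)(v_\ell-v_k)\ge0 ,
\]
which is Chebyshev's sum inequality. Hence $L(v)\ge0$, and
$\frac12\|v\|^2\le(\lambda-\mu)L(v)\le0$. Thus $v=0$. \qed

\end{document}
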